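# Random order is asymptotically optimal for best-response dynamics in many-action random games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which playing sequence brings the best-response dynamic to a pure Nash equilibrium fastest in a random game. The game has a fixed number $n\ge3$ of players, $m\to\infty$ actions per player, and i.i.d. atomless payoffs. Among all playing sequences chosen independently of the game, one asymptotically maximizes the probability of convergence by every deadline at once: draw each mover uniformly from the players other than the last mover. A sequence that matches it at a deadline of order $m^{n-1}$ must use all non-repeating patterns of movers of a given length equally often. Hence every sequence with bounded waiting times is strictly worse at such deadlines. We also determine the exact asymptotic frontier between the probability of convergence and the expected time to converge.

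## 1. Introduction

In the best-response dynamic, players take turns to switch to their best action against the current actions of the others. The order of the turns is the *playing sequence*. In random potential games the best order is known: Durand and Gaujal (2016) show that a fixed cyclic, or *clockwork*, order minimizes the expected time to equilibrium. In this paper we ask for the best order over the class of all games.

Heinrich et al. (2023) showed that the answer must be different. In a random game with $n$ players and $m$ actions each, the clockwork dynamic converges to a pure Nash equilibrium with probability about $q^{-1/2}$, where $q=m^{n-1}$. A random order does far better. It almost always finds an equilibrium, if there is one, in games with many players (Amiet et al., 2021; Johnston et al., 2023). For fixed $n\geq3$ and large $m$, Johnston et al. (2026) determine how many equilibria can be reached, and hence how often a random order eventually succeeds. Two-player games, in which the order is essentially forced, are studied further by Mimun et al. (2024) and Karelas et al. (2026).

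Eventual success is only part of the question. Heinrich et al. simulated periodic sequences lying between the clockwork and random orders. Those that converged more often also took longer to converge, and the authors left this trade-off open. Their simulations leave room for a well-designed sequence that beats the random order when time is limited. To our knowledge, no earlier result compares all playing sequences at a finite deadline in these games.

We show that, for fixed $n\ge3$ and $m\to\infty$, no sequence chosen independently of the game gains a non-vanishing advantage. Let $s_*$ be the random order in which nobody moves twice in a row. Up to an additive $o(1)$, it maximizes the probability of convergence by time $T$, for all $T$ simultaneously. The competing sequence may be deterministic or random, may depend on $m$ and $T$, and may ignore some players for long periods. The trade-off is real, but its efficient frontier is obtained simply by running $s_*$ and giving up at a deadline.

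We now outline the method. The probability of convergence by time $T$ equals the expected fraction of profiles that the movers have inspected by then. The relevant deadlines are of order $q$. On this scale a positive fraction of the moves revisit an old environment, so a coupling with a memoryless walk, which ends at the first revisit, is not enough. An arbitrary sequence also has no Markov property to exploit.

Our main step, Lemma 2, is a family of inequalities valid for every sequence. For each pattern of movers, it bounds the number of environments met at the start of that pattern by a concave function of the same quantities for patterns that are one move longer. Concavity then shows that it is best to use all patterns equally. The proof uses martingales whose compensators depend on the future of the process. This is possible because there are few enough candidate compensators to take a union bound over all of them.

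Section 2 sets up the model and Section 3 states the results. All proofs are in the appendix.

## 2. Best-response dynamics in games

### 2.1. Random games

Throughout, $n\ge3$ is fixed, limits are taken as $m\to\infty$, and
$$q=m^{n-1},\qquad d=n-1,\qquad f(x)=1-e^{-x}.$$
The set of action profiles is $[m]^n$. All payoffs are drawn independently from one atomless distribution.

### 2.2. Lines

An *$i$-line*, or line of *direction* $i$, is the set of $m$ profiles obtained by fixing the actions of all players but $i$. These $d$ actions are its *coordinates*, so an $i$-line is the same thing as an environment for player $i$. There are $q$ lines in each direction.

The *tip* of an $i$-line is the profile on it that player $i$ likes best. Tips are independent and uniform on their lines. A profile is a pure Nash equilibrium (PNE) if and only if it is the tip of all $n$ lines through it.

The *successors* of a line are the $d$ other lines through its tip. A *path* is a sequence of lines, each a successor of the one before.

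### 2.3. Playing sequences

A *playing sequence* is a map $s:\mathbb N\to[n]$. It may be random and may depend on $m$, but it is independent of the game and of the uniformly drawn initial profile $x^0$. At time $t\geq 1$ the dynamic *visits* the $s(t)$-line $X_t$ through $x^{t-1}$ and moves to its tip $x^t$.

A sequence is *non-repeating* if $s(t+1)\ne s(t)$ for all $t$. A *word* $w=w_1\cdots w_r$ is a finite non-repeating string of players. There are $nd^{r-1}$ words of length $|w|=r$. Under the sequence $s_*$, the first mover is uniform on $[n]$, and each later mover is uniform among the $d$ players who did not just move.

We also allow a limited form of feedback. An *adaptive sequence with notice $L$* is a non-repeating sequence in which, for every $t$, the movers $s(1),\dots,s(t+L)$ are determined by $x^0,\dots,x^{t-1}$ and independent randomness.

### 2.4. Convergence

Let $\tau=\tau_s$ be the first $t\ge1$ at which $x^t$ is a PNE. For $T=\infty$ we read the event $\tau\le T$ as $\tau<\infty$.

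## 3. Theoretical results

Let $(Z_r)$ be a Galton–Watson process with one ancestor and Poisson$(d)$ offspring. Let $\eta$ be its extinction probability and let $W=\lim Z_r/d^r$. It is classical that $\mathbb EW=1$ and $\Pr[W=0]=\eta$ (Athreya and Ney, 1972). Define
$$\psi(x)=1-\mathbb Ee^{-xW},\qquad \rho(\lambda)=1-\bigl(1-\psi(\lambda/n)\bigr)^n,\qquad \Psi(\lambda)=1-e^{-\rho(\lambda)}.$$
The function $\Psi$ increases continuously and strictly from $0$ to $\Psi(\infty)=1-\exp(\eta^n-1)$. For $n=3$ we have $\Psi(1)\approx0.44$ and $\Psi(\infty)\approx0.629$.

### 3.1. The optimal playing sequence

Our main result bounds every playing sequence at every deadline.

**Theorem 1.** *Fix $n\ge3$ and $\varepsilon>0$. For all sufficiently large $m$, every playing sequence $s$ satisfies*
$$\Pr[\tau_s\le T]\le\Psi(T/q)+\varepsilon\qquad\text{for all }T\in\mathbb N\cup\{\infty\}.$$
*There is an $L=L(n,\varepsilon)$ such that the same holds for every adaptive sequence with notice $L$.*

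The bound is attained.

**Proposition 1.** *For fixed $n\ge3$, we have $\sup_T\bigl|\Pr[\tau_{s_*}\le T]-\Psi(T/q)\bigr|\to0$.*

Together these give $\Pr[\tau_s\le T]\le\Pr[\tau_{s_*}\le T]+o(1)$, uniformly in $s$ and $T$.

Two comments are in order. (i) The usual random sequence, with i.i.d. uniform movers, is $s_*$ with idle moves inserted. Its probability of convergence by time $\lambda q$ therefore tends to $\Psi(\lambda d/n)$. (ii) Proposition 1 plays a supporting role, and we prove it to keep the paper self-contained. The value $\Psi(\infty)$, and the branching process behind it, come from Johnston et al. (2026, Theorem 4). The role of $W$ parallels the description of the stationary measure on sparse random digraphs by Bordenave et al. (2018), whose approach we adapt.

The next result shows that optimality at a single deadline forces a sequence to look locally like $s_*$.

**Theorem 2.** *Fix $n\ge3$ and $0<\lambda<\infty$. Suppose that playing sequences $s=s_m$ satisfy $\Pr[\tau_s\le\lambda q]\to\Psi(\lambda)$. Then, for every word $w$, the fraction of times $t\le\lambda q$ at which $w$ begins in $s$ tends in probability to $1/(nd^{|w|-1})$.*

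Suppose that a sequence gives each player a turn within a number of steps that does not grow with $m$. It never contains a long word $1212\cdots$, so it falls short of $\Psi(\lambda)$ by a non-vanishing amount for each $0<\lambda<\infty$. This applies to every fixed periodic sequence involving all players. It also applies to drawing a new random permutation of the players in each round.

### 3.2. Success versus speed

For $0<p<\Psi(\infty)$, let
$$\Gamma(p)=\frac1p\int_0^p\Psi^{-1}(u)\,du .$$

**Corollary 1.** *Fix $n\ge3$ and $0<p<\Psi(\infty)$. Any playing sequences with $\Pr[\tau<\infty]\ge p-o(1)$ satisfy*
$$\mathbb E[\tau\mid\tau<\infty]\ge(\Gamma(p)-o(1))\,q .$$
*The sequence that follows $s_*$ for $\lfloor\Psi^{-1}(p)q\rfloor$ steps and is clockwork afterwards has $\Pr[\tau<\infty]\to p$ and $\mathbb E[\tau\mid\tau<\infty]\sim\Gamma(p)q$.*

The function $\Gamma$ is strictly increasing, and $\Gamma(p)\sim p/2$ as $p\to0$. So a higher probability of success does cost time. By Theorem 1, however, a sequence can look faster than $s_*$ on this scale only by failing more often.

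Our errors are additive, so the results do not rank sequences whose success probabilities vanish. We do not treat growing $n$, unequal numbers of actions, or adaptive sequences with short notice.

## Appendix A. Proofs

We write "whp" for "with probability tending to one". The letters $c,C$ denote positive constants, and $A$ denotes a fixed power of $\log m$. They may change between occurrences, but never depend on the sequence.

### A.1. Proofs of the main results

We first state four lemmas and deduce the results from them. A profile is *covered* at time $T$ if it lies on one of $X_1,\dots,X_T$. Let $V_T$ be the fraction of profiles that are covered.

**Lemma 1.** *For any playing sequence or adaptive sequence, and any $T\le\infty$, we have $\Pr[\tau\le T]=\mathbb EV_T$. For $y\in[0,1]$,*
$$f(y)-\Pr[\tau\not\le T,\ V_T\le y]-\tfrac nq\;\le\;\Pr[\tau\le T]\;\le\; f(y)+\Pr[V_T>y]+\tfrac nq .$$

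**Lemma 2.** *Fix $\lambda>0$ and an even $L\geq4$, and let $T=\lfloor\lambda q\rfloor$. Take an adaptive sequence with notice $L$, and let $N_w$ count the times $t\le T+L$ at which $w$ begins. There are random numbers $\alpha_w\in[0,1]$, for $2\le|w|\le L+1$, such that $\alpha_w\le N_w/q$ and, whp uniformly over the sequence,*
$$\alpha_w\le f\Bigl(\sum_{j\ne w_1}\alpha_{jw}\Bigr)+\frac{3\lambda}L\quad(2\le |w|\le L/2),\qquad V_T\le f\Bigl(\sum_{|w|=2}\alpha_w\Bigr)+\frac{3\lambda}L. \tag{1}$$

Put $\ell=\lfloor\frac1{10}\log_dm\rfloor$. Let $Z(x)$ be the number of $\ell$-step paths that end on a line through the profile $x$, and let $\omega(x)=Z(x)/(nd^\ell)$. Let $\overline W$ be the average of $n$ independent copies of $W$.

**Lemma 3.** *The following limits hold in probability.*

*(a) $m^{-n}\sum_x\phi(\omega(x))\to\mathbb E\phi(\overline W)$ for every bounded continuous $\phi$.*

*(b) The fraction of profiles with $Z(x)>0$ tends to $1-\eta^n$.*

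*(c) The fraction of profiles lying on the last line of an $\ell$-step path in clockwork order tends to $0$.*

**Lemma 4.** *Fix $\lambda,\varepsilon>0$ and let $T=\lfloor\lambda q\rfloor$. Under $s_*$, we have $\Pr[\tau>T,\ V_T\le\rho(\lambda)-\varepsilon]\to0$.*

We also need a recursion for $\psi$. Set $\psi_0(x)=x$ and $\psi_{r+1}(x)=f(d\psi_r(x/d))$. The functions $1-\mathbb E\exp(-xZ_r/d^r)$ obey the same recursion, started from $f$. Since $|f(x)-x|\le x^2/2$ and $f$ is 1-Lipschitz on $[0,\infty)$, the two sequences differ by at most $x^2/(2d^r)$. Hence $\psi_r\to\psi$. With $\gamma_k=\psi(\lambda/(nd^{k-1}))$, it follows that
$$\gamma_k=f(d\gamma_{k+1}),\qquad\rho(\lambda)=f(nd\gamma_2).\tag{2}$$

**Proof of Theorem 1.** Delete from a playing sequence every move by the player who has just moved, and extend the result in a non-repeating way if it is finite. This does not increase $\tau$, and it gives a sequence with notice $L$ for every $L$. So it suffices to treat adaptive sequences.

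Fix $\lambda$ and $r\ge2$, and take $L\ge2r$ in Lemma 2. Let $\bar\alpha_k$ be the average of $\alpha_w$ over words of length $k$. By (1) and the concavity of $f$, whp
$$\bar\alpha_k\le f(d\bar\alpha_{k+1})+\frac{3\lambda}{L}\quad(2\le k<r),\qquad\bar\alpha_r\le\frac{\lambda+o(1)}{nd^{r-1}} .$$
Therefore $\bar\alpha_2\le\psi_{r-2}(\lambda/(nd))+3d^r\lambda/L+o(1)$. Choose $r$ large and then $L$ large. By (1) and (2), whp $V_T\le\rho(\lambda)+\varepsilon/4$. Lemma 1 then gives $\Pr[\tau\le\lambda q]\le\Psi(\lambda)+\varepsilon/2$ for large $m$.

For $T=\infty$, note that a profile covered after time $\ell$ has $Z(x)>0$. By Lemma 3(b), whp $V_\infty\le1-\eta^n+o(1)$. Lemma 1 gives $\Pr[\tau<\infty]\le\Psi(\infty)+o(1)$.

Finally, apply these bounds on a finite grid in $[0,\infty]$ on which the increments of $\Psi$ are at most $\varepsilon/2$, and use monotonicity in $T$. ∎

**Proof of Proposition 1.** Lemmas 1 and 4 give $\liminf\Pr[\tau_{s_*}\le\lambda q]\ge\Psi(\lambda)$ for every finite $\lambda$. Theorem 1 gives the upper bound. Uniformity follows from the same grid argument. ∎

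**Proof of Theorem 2.** By Theorem 1, $\Pr[\tau\le\lambda q\mid s]$ tends to $\Psi(\lambda)$ in probability. So we may assume that $s$ is deterministic. If a fraction $\delta$ of its first $T=\lfloor\lambda q\rfloor$ moves repeat the previous mover, deleting them shows that $\Pr[\tau\le T]\le\Psi((1-\delta)\lambda)+o(1)$. Hence $\delta\to0$, and we may also assume that $s$ is non-repeating. Pass to a subsequence on which the frequency of each word $w$ converges to some $\mu(w)$.

By Lemma 1, $\Pr[V_T>\rho(\lambda)-\varepsilon]$ is bounded away from zero for each small $\varepsilon>0$. So for each $\varepsilon$ and $L$, and all large $m$, some outcome satisfies both this inequality and (1). A diagonal limit gives numbers $\alpha_w$, for all $|w|\ge2$, with
$$\alpha_w\le\lambda\mu(w),\qquad\alpha_w\le f\Bigl(\sum_j\alpha_{jw}\Bigr),\qquad\bar\alpha_2\ge\gamma_2 .$$
As in the proof of Theorem 1, the first two inequalities imply that $\bar\alpha_k\le\gamma_k$ for every $k\geq2$. Now consider the chain
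$$\bar\alpha_k\le\frac1{nd^{k-1}}\sum_{|w|=k}f\Bigl(\sum_j\alpha_{jw}\Bigr)\le f(d\bar\alpha_{k+1})\le f(d\gamma_{k+1})=\gamma_k .$$
It consists of equalities for $k=2$, and hence for all $k$ by induction. Strict concavity gives $\alpha_w=\gamma_{|w|}$ for every $w$.

Sum the inequality $\alpha_v\le\lambda\mu(v)$ over the $d^r$ words $v$ of length $|w|+r$ that end in $w$. Since $\psi(x)\sim x$ as $x\to0$,
$$\lambda\mu(w)\ge d^r\gamma_{|w|+r}\longrightarrow\frac{\lambda}{nd^{|w|-1}}\qquad(r\to\infty).$$
The frequencies of the words of a given length sum to one, so equality holds. ∎

**Proof of Corollary 1.** Pass to a subsequence on which $\Pr[\tau<\infty]\to p'\in[p,\Psi(\infty)]$. By Theorem 1 and Fatou's lemma,
$$\liminf\frac{\mathbb E[\tau;\tau<\infty]}q=\liminf\int_0^\infty\Pr[\lambda q<\tau<\infty]\,d\lambda\ge\int_0^\infty(p'-\Psi(\lambda))_+\,d\lambda .$$
The last integral equals $\int_0^{p'}\Psi^{-1}$, which is at least $p'\Gamma(p)$.

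Now take the stated sequence, with switching time $T$. Lemmas 1 and 3(c) give $\Pr[T<\tau<\infty]=\mathbb E[V_\infty-V_T]\to0$. Under clockwork play each line determines the next, so $\tau<\infty$ implies $\tau\le T+nq+1$. Times after $T$ therefore contribute $o(q)$ to $\mathbb E[\tau;\tau<\infty]$. Proposition 1 gives the rest. ∎

### A.2. Coverage and backward trees

**Proof of Lemma 1.** Let $T_x$ be the time at which the profile $x$ is first covered. If $x$ is a PNE and $T_x<\infty$, then the dynamic stops at $x$ and $\tau=T_x$. The lines visited up to time $T_x$ do not depend on the tips of the lines through $x$. Those tips make $x$ a PNE with probability $m^{-n}$. So the event $E_u=\{\tau\le T,\ V_{\tau-1}\le u\}$ satisfies
$$\Pr[E_u]=m^{-n}\sum_x\Pr[T_x\le T,\ V_{T_x-1}\le u].$$
Taking $u=1$ gives the first claim.

Let $H(u)=\mathbb E\min(V_T,u)$. Each step raises $V$ by at most $1/q$, so $H(u)\le\Pr[E_u]\le H(u)+1/q$. From time $\tau$ onwards only the $n$ lines through the PNE are visited. Hence
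$$E_{u-n/q}\subseteq\{V_T\le u\}\subseteq E_u\cup\{\tau\not\le T,\ V_T\le u\}.$$
Since $H'(u)=\Pr[V_T>u]$ almost everywhere, for almost every $u\le y$ we have
$$1-\tfrac1q-\Pr[\tau\not\le T,\ V_T\le y]\le H'(u)+H(u)\le1+\tfrac nq .$$
Multiply by $e^u$ and integrate over $[0,y]$. Then use $H(y)\le\mathbb EV_T\le H(y)+\Pr[V_T>y]$. ∎

We will often expose the game one tip at a time. Exposing an $i$-line reveals a uniform action of player $i$, which we call a *value*. The value is *new* if it has not yet been seen for that player, counting the coordinates of the starting lines. Otherwise it is a *repeat*. Among $K$ exposures, at least $r$ repeats occur with probability at most $(CK^2/m)^r$. If the value at a line is new, then none of its successors has been seen before.

**Remark 1.** Let $h\le\ell$ and $K=d^{h+1}$. Call a line *doubled* if two different paths of at most $h$ steps, with a common first line, end on it. Call a profile doubled if two such paths end on lines through it. The expected fractions of doubled lines and of doubled profiles are $O(K^3/m)$.

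To see this, expose the paths from a given first line. With probability $1-O(K^2/m)$ there is no repeat. Different paths then end on different lines, so they double no line and at most $K^2$ profiles. Otherwise they double at most $K$ lines and $Km$ profiles. Now sum over the $nq$ first lines.

**Proof of Lemma 3.** Take two independent uniform profiles and explore backwards, to depth $\ell$, from the $2n$ lines through them. A *query* $(z,j)$ asks which of the $m$ $j$-lines crossing the line $z$ have their tip on $z$.

Whp no line is found twice. For a single profile this is Remark 1. The two explorations share a line with probability at most $nq(d^{\ell+1}/q)^2=o(1)$.

Suppose that at most $M=m^{1/4}$ queries have been made and at most $M$ lines found. In the next query, all but $O(M)$ of the candidate lines have a tip that has been neither located nor excluded from the crossing point. These candidates succeed independently, each with probability between $1/m$ and $1/(m-M)$. The others can contribute only a line found twice. So the number of new lines is within $O(M/m)$ of Poisson$(1)$ in total variation, and the error over $M$ queries is $o(1)$.

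Consider the branching process with one ancestor of each type in $[n]$, in which an individual has Poisson$(1)$ children of each type other than its own. Its expected size to depth $\ell$ is $O(m^{1/10})=o(M)$. Hence whp the two explorations agree with two independent copies of this process.

The three claims follow by computing first and second moments. For (c), the descendants along clockwork paths form critical Galton–Watson processes, which die out. ∎

### A.3. Proof of Lemma 2

Constants in this section may depend on $L$ and $\lambda$.

**Step 1: labels and trees.** Let $e_1,\dots,e_D$ be the distinct lines visited by time $T$, in order of first visit, so that $D\le nq$. If $e_k$ is first visited at time $t$, its *label* is the word $s(t)\cdots s(t+L)$. At *stage* $k$ we reveal the tip of $e_k$. The line and its label are known before this happens, and the tip is uniform on $e_k$ given the past. This is the only use of the notice.

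A *node* is a pair $(z,w)$, where $1\le|w|\le L+1$ and $z$ is a $w_1$-line. If $|w|\le L$, its *children* at stage $k$ are the nodes $(e_l,jw)$ such that $l\le k$ and the tip of $e_l$ lies on $z$.

A *root* is a node or a profile. A node root is its own *top node*. The top nodes of a profile $x$ are the $n$ nodes $(z,i)$ with $x\in z$. The *tree* of a root consists of its top nodes and their descendants. A root is *hit* if its tree contains a non-top node $(e,v)$ such that the label of $e$ begins with $v$.

Call a $w_1$-line $e_k$ *$w$-active* if its label begins with $w$ or if $(e_k,w)$ is hit at stage $D$. Let $q\alpha_w$ be the number of $w$-active lines. After its first visit to a line, the dynamic follows that line's label. So every $w$-active line is visited at some time $t\le T+L$ at which $w$ begins, and $\alpha_w\le N_w/q$.

Call a visited line *exceptional* if none of the $L/2$ steps before its first visit was a first visit. There are at most $2T/L+1$ exceptional lines. Suppose that $e$ is not exceptional and that its label begins with $w$, where $|w|\le L/2$. Then the label of an earlier line spells out the moves that lead to $e$, followed by $w$. So $(e,w)$ is hit. In particular, every profile on $e$ is hit. It therefore suffices to show that whp, at stage $D$,
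$$\frac{\#\{z:(z,w)\text{ is hit}\}}q\le f\Bigl(\sum_j\alpha_{jw}\Bigr)+o(1),\qquad\frac{\#\{x:x\text{ is hit}\}}{m^n}\le f\Bigl(\sum_{|v|=2}\alpha_v\Bigr)+o(1).\tag{3}$$

**Step 2: the compensator.** A *plane* is a set of profiles obtained by fixing the actions of all but two players. For a line $z$ and another direction $j$, let $P_j(z)$ be the plane they span. A $j$-line crosses $z$ exactly when it lies in $P_j(z)$.

An *array* is a family of numbers $a_k(P,v)\in[0,1]$ that is non-increasing in $k$. Here $0\le k\le nq$, $2\le|v|\le L+1$, and $P$ is a plane with directions $v_1,v_2$. Given an array and a root $R$, put
$$g_k(R)=\mathbf 1\{R\text{ is not hit at stage }k\}\,\exp\Bigl(-\sum_{(z,w)}\sum_{j\ne w_1}a_k(P_j(z),jw)\Bigr).$$
The outer sum runs over the nodes with $|w|\le L$ in the stage-$k$ tree of $R$. One may think of $g_k(R)$ as the chance that $R$ is never hit, if future hits arrive with the intensities $a_k$. For a word $v$ that begins with the direction of $e_k$, put
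$$h_k(v)=1-\mathbf 1\{\text{the label of }e_k\text{ does not begin with }v\}\,g_{k-1}(e_k,v).$$

Define a random array $a^*$ by
$$a_k^*(P,v)=\frac1m\sum_{l>k:\ e_l\text{ is a }v_1\text{-line in }P}h_l(v),\tag{4}$$
where $h$ is computed from $a^*$ itself. This is not circular, because $h_l(v)$ involves only entries indexed by words longer than $v$. The entries lie in $[0,1]$ because a plane contains $m$ lines of each of its directions. Also $a^*_D=0$.

We use three kinds of families of roots, with weights $c_R$ and starting stages $k_R$:

1. For fixed $w$, all nodes $(z,w)$, with $c_R=1$ and $k_R=1$.
2. All profiles, with $c_R=1/m$ and $k_R=1$.
3. For fixed $v$, the nodes $(e_k,v)$ such that the label of $e_k$ does not begin with $v$, with $c_R=1$ and $k_R=k$.

There are boundedly many families, and each has total weight at most $q$. We claim that for each of them, with $a=a^*$, whp
$$\sum_Rc_R\bigl(g_D(R)-g_{k_R-1}(R)\bigr)=o(q).\tag{5}$$

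Let us first see that this gives (3). For the third family, (5) says that $\sum_kh_k(v)=q\alpha_v+o(q)$, where the sum is over the $v_1$-lines $e_k$. By (4), the average of $a_0^*(P,v)$ over the $q/m$ planes $P$ is $\alpha_v+o(1)$. For the first family, (5) and Jensen's inequality now give
$$\frac{\#\{z:(z,w)\text{ is not hit}\}}q=\frac1q\sum_z\exp\Bigl(-\sum_ja_0^*(P_j(z),jw)\Bigr)+o(1)\ge\exp\Bigl(-\sum_j\alpha_{jw}\Bigr)-o(1).$$
The same calculation for the second family gives the other half of (3). It remains to prove (5).

**Step 3: fluctuations, uniformly over arrays.** Two bounds will be used repeatedly.

First, a node has at most one parent. So, whatever the tips are, the roots whose trees contain a given line have total weight at most $C$.

Second, the number of tips on a given line is dominated by $1+\mathrm{Bin}(dm,1/m)$. So whp no line carries more than $\log m$ tips. We stop the stages if the revealed tips violate this, which whp changes nothing. All trees then have at most $A$ nodes, for every possible choice of the next tip.

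Let $\bar g_k(R)$ be the average of $g_k(R)$ over the $m$ possible tips of $e_k$, with the array held fixed. Put
$$\Delta_k(a)=\sum_{R:\,k_R\le k}c_R\bigl(g_k(R)-\bar g_k(R)\bigr).$$
Placing the tip at a profile $y$ affects only the roots whose trees already contain a line through $y$. Hence
$$|\Delta_k(a)|\le C,\qquad|\Delta_k(a)-\Delta_k(a')|\le A\|a-a'\|_\infty .$$
For a deterministic array, the $\Delta_k(a)$ are martingale differences. The Azuma–Hoeffding inequality gives
$$\Pr\Bigl[\Bigl|\sum_k\Delta_k(a)\Bigr|>\varepsilon q\Bigr]\le2e^{-c\varepsilon^2q}.$$

Round every array down to multiples of $m^{-1/2}$. This changes $\sum_k\Delta_k(a)$ by at most $Aqm^{-1/2}$. There are $O(q/m)$ pairs $(P,v)$. For each pair there are at most $(nq+2)^{\sqrt m}$ rounded non-increasing sequences. So there are only $e^{o(q)}$ rounded arrays, and a union bound shows that whp
$$\sup_a\Bigl|\sum_k\Delta_k(a)\Bigr|=o(q).\tag{6}$$
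In particular this bound applies to $a^*$, although $a^*$ depends on the whole process.

**Step 4: the drift for $a^*$.** We show that whp
$$\sum_Rc_R\sum_{k\ge k_R}|\bar g_k(R)-g_{k-1}(R)|=o(q).\tag{7}$$
Fix $R$ and $k$, and let $j$ be the direction of $e_k$. Let $\mathcal N_k$ be the set of nodes $(z,w)$ in the stage-$(k-1)$ tree of $R$ such that $|w|\le L$, $w_1\ne j$, and $z$ crosses $e_k$. Trees only grow and each line is crossed by $dm$ lines, so
$$|\mathcal N_k|\le A,\qquad\sum_k|\mathcal N_k|\le Am .$$

Put $S=\sum_{(z,w)\in\mathcal N_k}h_k(jw)$. By (4), replacing $a_{k-1}^*$ with $a_k^*$ multiplies $g_{k-1}(R)$ by $e^{S/m}$. If the tip $y$ of $e_k$ lies on no line of $\mathcal N_k$, nothing else changes. In particular, $|\bar g_k(R)-g_{k-1}(R)|\le C|\mathcal N_k|/m$. So the inner sum in (7) is at most $A$ for every root.

Suppose that some line occurs twice in the final tree of $R$. Then the line or profile underlying $R$ is doubled, with $h=L$. By Remark 1, such roots have expected total weight $O(q/m)$, so whp they contribute $o(q)$. We discard them.

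Now suppose that $y$ lies on the line of a node $(z,w)\in\mathcal N_k$. Call $y$ *ordinary* if

- (i) it lies on no other line of the stage-$(k-1)$ tree of $R$, and
- (ii) it lies on no line of the stage-$(k-1)$ tree of $(e_k,jw)$ other than $e_k$.

An ordinary tip attaches one unchanged copy of the tree of $(e_k,jw)$ to the tree of $R$. This multiplies $g$ by $1-h_k(jw)+O(A/m)$. If all crossing points are ordinary, we get
$$\bar g_k(R)=g_{k-1}(R)\,e^{S/m}\Bigl(1-\frac Sm+O\Bigl(\frac{A|\mathcal N_k|}{m^2}\Bigr)\Bigr)=g_{k-1}(R)+O\Bigl(\frac{A|\mathcal N_k|}{m^2}\Bigr).$$
These errors contribute $O(Aq/m)$ to (7).

Each crossing point that is not ordinary adds an error of $O(A/m)$. For a given root, at most $A$ profiles lie on two lines of its final tree, and each lies on at most $n$ of the lines $e_k$. So failures of (i) contribute $O(Aq/m)$. For a given $k$, at most $A$ points of $e_k$ can violate (ii), and each affects roots of total weight at most $C$. So failures of (ii) also contribute $O(Aq/m)$.

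This proves (7). Together, (6) and (7) give (5). ∎

### A.4. Proof of Lemma 4

Given the game, the lines visited under $s_*$ form a Markov chain, which we call the *walk*. At each step it moves to a uniform successor. It is *absorbed* once it visits a line whose tip is a PNE. Write $P_y$ for the law, given the game, of the walk $(Y_t)$ with $Y_0=y$.

Let $\pi$ be the law of the walk after $\ell$ steps from a uniform line, so that $\omega(x)=q\sum_{z\ni x}\pi(z)$. Put $t_0=\lceil\log^4m\rceil$. We take two devices from Bordenave et al. (2018): using $\pi$ in place of a stationary measure, and bounding moments by running several walks in one graph.

**Lemma 5.** *Whp the following holds for every line $y$ and every set $S$ of at most $m^{1/20}$ lines. With $P_y$-probability at least $c$, within $\ell$ steps the walk is absorbed or visits a line outside $S$.*

*Proof.* Call a set $\mathcal C$ of profiles *closed* if every line that meets $\mathcal C$ has its tip in $\mathcal C$. We first show that whp every non-empty closed set of bounded size contains a PNE.

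A non-empty closed set with no PNE contains two profiles that differ in exactly one coordinate, say $k$. Let $l_i$ be the number of $i$-lines meeting $\mathcal C$, and let $r_j$ be the number of actions of player $j$ that occur in $\mathcal C$. Then $l_i\ge r_j$ for $i\ne j$. The inequality is strict if $i,j,k$ are distinct. Since $n\geq3$, summing along a suitable cyclic permutation gives $\sum l_i>\sum r_j$. There are $O(m^{\sum r_j})$ sets with given parameters, and each is closed with probability $O(m^{-\sum l_i})$. The claim follows.

Next explore forwards from $y$, breadth first, to depth $\ell$. There are $2n$ or more repeats with probability $O(m^{-8n/5})$. So whp this happens for no $y$. Among the first $2n^2$ levels there are then $n$ consecutive levels with no repeat.

If the first of these levels is empty, the tips reachable from $y$ form a closed set of bounded size. It contains a PNE, so the walk is absorbed in a bounded number of steps with probability at least $c$.

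Otherwise the level that follows them has at least $2^n>2n$ lines. One of these has no repeat in its subtree, which is therefore a complete $d$-ary tree. The walk reaches this line with probability at least $d^{-2n^2}$. At time $\ell$ it is then uniform on at least $d^{\ell-2n^2}\ge2|S|$ lines. ∎

When a walk is exposed together with the game, a *launch* is a run of $n$ consecutive lines, in $n$ different directions, each of which reveals a new value. A walk standing on an unexposed line begins a launch there with probability at least $d^{-n}/2$, as long as at most $A$ values have been seen.

**Lemma 6.** *Whp, $P_y[Y_{t_0}=z,\text{ not absorbed}]\le A/q$ for all lines $y,z$.*

*Proof.* Fix $y,z$ and count their coordinates as seen. Run $k=\lceil\log m\rceil$ independent walks of length $t_0$ from $y$, one after another, in the same game. Let $G$ be the event of Lemma 5.

Split each walk into blocks of $\ell+n+1$ steps. There are at least $c\log^3m$ blocks. Given a game in $G$ and the past, with probability at least $c$ the walk is absorbed, or finds an unexposed line, within the first $\ell$ steps of a block. So, outside an event of probability $e^{-c\log^3m}$, either $G$ fails, or the walk is absorbed, or it makes $c\log^3m$ disjoint attempts to launch. Averaging over the game, that many attempts all fail with probability at most $e^{-c\log^3m}$.

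Condition on everything up to the end of a walk's first launch. Call the values seen before that launch *old*. At this point no player's current action is old. If the walk is to end on $z$, it must reach a line all of whose coordinates are old. Take the first such line. Its $d$ coordinates were chosen on $d$ distinct lines visited after the launch. Each of these has a coordinate that is not old, so none was exposed before the launch. None belongs to the launch, because each gives an old value. So at least $d$ values revealed after the launch are old. This has conditional probability at most $(At_0/m)^d\le A/q$.

Treating the walks in turn, we obtain
$$\mathbb E\bigl[\mathbf 1_G\,P_y[Y_{t_0}=z,\text{ not absorbed}]^k\bigr]\le(A/q)^k+e^{-c\log^3m}.$$
Apply Markov's inequality at $e^{3n}A/q$, and take a union bound over the $(nq)^2$ pairs $y,z$. ∎

**Lemma 7.** *Whp all but a fraction $m^{-c}$ of the lines $y$ have two properties. First, $\|P_y[Y_{t_0}\in\cdot\,]-\pi\|_1\le m^{-c}$. Second, $Y_0,\dots,Y_{t_0^2}$ are distinct with $P_y$-probability at least $1-m^{-c}$.*

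*Proof.* Call a walk *simple* if no player's action occurs twice among its initial coordinates and the moves made on its lines. A simple walk has distinct lines. Averaging over the game, a walk of at most $t_0^2$ steps is simple with probability at least $1-A/m$. Markov's inequality gives the second property.

Let $\nu_y$ and $\pi'$ be the measures $P_y[Y_{t_0}\in\cdot\,]$ and $\pi$ restricted to simple walks. For a uniform line $y$, we show that
$$\mathbb E\|\nu_y\|_2^2,\ \mathbb E\|\pi'\|_2^2\le\frac1{nq}\Bigl(\frac d{d-1}+\frac Am\Bigr),\qquad\mathbb E\langle\nu_y,\pi'\rangle\ge\frac1{nq}\Bigl(\frac d{d-1}-Cd^{-\ell}\Bigr).\tag{8}$$
These bounds give $\mathbb E\|\nu_y-\pi'\|_2^2=O(m^{-1/10}/q)$. The first property then follows from the Cauchy–Schwarz and Markov inequalities.

Each expectation in (8) is the probability that two walks are simple and end on the same line. Expose the first walk and suppose that it is simple, with lines $S=\{z_0,\dots,z_r\}$. Each $z_{i+1}$ contains the value revealed at $z_i$ and no later value. It follows that $z_{i+1}$ is the only successor of $z_i$ in $S$, and that $z_r$ has none.

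*Upper bounds.* Suppose first that the second walk starts from an independent uniform line. Until it enters $S$ it behaves as in an unconditioned game, where its position at each time is uniform by symmetry. So it first enters $S$ at a given time and line with probability at most $1/(nq)$.

Suppose instead that it starts from $z_0$. While in $S$ it leaves with probability at least $1/2$ at each step, and a simple walk outside $S$ stands on an unexposed line. So the probability that it is simple and has not completed a launch by time $t_0/2$ is at most $e^{-ct_0}$. Consider its first entry into $S$ after its first launch. For a simple walk, entry at a given time and line requires $d$ newly revealed values to equal prescribed actions. Given the directions, this has probability at most $1/q$. At times after $3t_0/4$, the direction is the prescribed one with probability at most $(1+1/m)/n$.

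In both cases, let the entry occur $j$ steps before the end. The walk may enter at $z_{r-j}$ and then follow $S$, which it does with conditional probability $d^{-j}$. Otherwise it must leave $S$ and return. For a simple walk this requires a repeat, which has conditional probability at most $A/m$. Summing over entry times and lines gives both upper bounds.

*Lower bound.* Here $r=t_0$, and the second walk takes $\ell$ steps from an independent uniform line. Fix $0\le j\le\ell$. The last $j+1$ directions of the two walks agree with probability $d^{-j}/n$. Given the directions, require that the $d$ values forming $Y_{\ell-j}$ are the coordinates of $z_{r-j}$, and that all other earlier values of the second walk are new.

Every earlier line has the current action of the next mover as a coordinate. That action is not one of the prescribed values, so the line is outside $S$. These lines are also distinct, so each is unexposed when it is reached. The requirements therefore hold with probability at least $(1-A/m)/q$. When they hold, the second walk is simple, first enters $S$ at time $\ell-j$, and ends on $z_r$. These events are disjoint for different $j$, and summing gives the lower bound. ∎

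**Proof of Lemma 4.** Fix a game with the properties in Lemmas 6 and 7. Fix a constant $B$, and let $\omega_B=\min(\omega,B)$ and $b=t_0^2$. For $0\le k\le T/b$, put
$$M_k=m^{-n}\sum_{x\text{ uncovered at time }kb}\exp\Bigl(-\frac{T-kb}q\,\omega_B(x)\Bigr).$$

Suppose that $(k+1)b\le T$, and condition on a history with $\tau>kb$. Let $\delta_k$ be the conditional probability that $\tau\le(k+1)b$. By Lemma 6 and the Markov property, after the first $t_0$ steps of this period the walk is on a line that fails Lemma 7 with probability at most $\delta_k+Am^{-c}$ at each time. Hence each of the last $b-2t_0$ lines of the period has a law within $2\delta_k+o(1)$ of $\pi$ in the norm $\|\cdot\|_1$. These lines are distinct with probability at least $1-\delta_k-o(1)$.

Let $\theta(x)=\exp(-(T-(k+1)b)\omega_B(x)/q)$ if $x$ is uncovered at time $kb$, and let $\theta(x)=0$ otherwise. Then
$$M_{k+1}-M_k\le m^{-n}\Bigl(\frac bq\sum_x\theta(x)\omega(x)-\sum_{x\text{ covered in the period}}\theta(x)\Bigr).$$
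The first term in the bracket equals $b\sum_z\pi(z)\sum_{x\in z}\theta(x)$. Two distinct lines share at most one profile. So the previous paragraph gives
$$\mathbb E[M_{k+1}-M_k\mid\text{history}]\le\frac bq\bigl(3\delta_k+o(1)\bigr).$$

Sum over the periods that begin before $\tau$. The sum of the $\delta_k$ has expectation at most one, so whp the total drift is at most $o(1)$. The increments of $M_k$ are at most $(B+1)b/q$ in absolute value, so the martingale part has variance $O(b/q)$. Hence whp either $\tau\le T$ or $1-V_T\le M_0+o(1)$.

By Lemma 3(a), $M_0\to\mathbb E\exp(-\lambda\min(\overline W,B))$ in probability. As $B\to\infty$, this tends to $\mathbb Ee^{-\lambda\overline W}=1-\rho(\lambda)$. ∎

## References

Amiet, B., A. Collevecchio, M. Scarsini, and Z. Zhong (2021). Pure Nash equilibria and best-response dynamics in random games. *Mathematics of Operations Research* 46. arXiv:1905.10758.

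Athreya, K. B., and P. E. Ney (1972). *Branching Processes*. Springer.

Bordenave, C., P. Caputo, and J. Salez (2018). Random walk on sparse random digraphs. *Probability Theory and Related Fields* 170. arXiv:1508.06600.

Durand, S., and B. Gaujal (2016). Complexity and optimality of the best response algorithm in random potential games. In *Symposium on Algorithmic Game Theory*. Springer.

Heinrich, T., Y. Jang, L. Mungo, M. Pangallo, A. Scott, B. Tarbush, and S. Wiese (2023). Best-response dynamics, playing sequences, and convergence to equilibrium in random games. *International Journal of Game Theory* 52, 703–735. arXiv:2101.04222.

Johnston, T., M. Savery, A. Scott, and B. Tarbush (2023). Game connectivity and adaptive dynamics. arXiv:2309.10609.

Johnston, T., M. Savery, A. Scott, and B. Tarbush (2026). Game connectivity and adaptive dynamics in many-action games. arXiv:2601.05965.

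Karelas, G. N., G. Lugosi, and R.-R. Zhang (2026). Cycle structure of best-response dynamics in random bimatrix games. arXiv:2610.29153.

Mimun, H. A., M. Quattropani, and M. Scarsini (2024). Best-response dynamics in two-person random games with correlated payoffs. *Games and Economic Behavior* 145. arXiv:2209.12967.
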